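\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\GG}{\mathbf G}
\newcommand{\Dom}{\mathcal D}
\newcommand{\LL}{\mathcal L}
\newcommand{\NN}{\mathcal N}
\newcommand{\ka}{\kappa}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\bbm}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{A short proof of the Curtain--Weiss theorem on static output
feedback for almost impedance passive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Sigma$ be a system node on Hilbert spaces, with semigroup
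generator $A$, which becomes impedance passive when a constant
$c\geq0$ is added to its transfer function. Curtain and Weiss showed
that for $0<\ka<1/c$ the feedback $u=-\ka y+v$ yields a well-posed and
system stable closed-loop system. Its semigroup is weakly stable under
an approximate observability or controllability condition. If in
addition $\sigma(A)\cap i\RR$ is countable, then this semigroup and
its adjoint are strongly stable. We give a short proof of the whole
result from the theorems of Lumer--Phillips and Plancherel. Weak and
strong stability both come from one telescoping inequality. No Cayley
transform, general feedback theory, decomposition theorem or Tauberian
theorem is used. In place of countability, the proof needs only that
$\sigma(A)\cap i\RR$ has Lebesgue measure zero.
\end{abstract}

\section{The main results}

This paper gives a simpler proof of the stabilization theorem of
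Curtain and Weiss \cite{CW}. We work in their full generality: the
input space may be infinite-dimensional, the control and observation
operators need not be admissible or colocated, and the plant need not
be well-posed.

We begin with the terminology; details are in Section 2. Let $U$ and
$X$ be complex Hilbert spaces. Let $\Sigma$ be a system node with state
space $X$, input and output space $U$, generating triple $(A,B,C)$,
transfer function $\GG$ and semigroup $\TT$. It is {\em almost
impedance passive} if there is a $c\geq0$ such that the input $u$,
state $z$ and output $y$ of every classical trajectory satisfy
\begin{equation}\label{passive}
 \|z(\tau)\|^2-\|z(0)\|^2\leq
 2\int_0^\tau\bigl(\Re\langle u(t),y(t)\rangle+c\|u(t)\|^2\bigr)\dd t
 \qquad\forall\,\tau>0 .
\end{equation}
The case $c=0$ is {\em impedance passivity}. In \cite{CW} it is assumed
that $(A,B,C,\GG+E)$ is impedance passive for some $E\in\LL(U)$. Then
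\eqref{passive} holds with the least $c\geq0$ such that $E+E^*\leq2cI$,
which is the constant $c$ used there. We put $\ka_0=1/c$, with
$1/0=\infty$.

A well-posed system is {\em system stable} if, for every initial state
and every input in $L^2([0,\infty),U)$, the state is bounded and the
output is in $L^2([0,\infty),U)$. The first half of the result is
\cite[Theorems 1.2 and 4.2]{CW}.

\begin{theorem}\label{first}
Suppose that $\Sigma$ satisfies \eqref{passive} and $0<\ka<\ka_0$. Then
the feedback $u=-\ka y+v$ defines a closed-loop system node
$\Sigma^\ka$ which is well-posed and system stable, and whose semigroup
$\TT^\ka$ consists of contractions.
\end{theorem}

A semigroup is {\em weakly} ({\em strongly}) {\em stable} if all its
orbits tend to zero weakly (in norm). For a contraction semigroup $S$
on $X$ we write
$$ X^u(S)=\{h\in X\mid \|S_th\|=\|h\|=\|S_t^*h\|\ \ \forall\,t>0\}.$$
Taking $u=0$ in \eqref{passive} shows that $\TT$ is a contraction
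semigroup. Hence $R(s)=(sI-A)^{-1}$ exists on the open right half-plane
$\CC_0$. The unobservable spaces of $\Sigma$ and of its dual are
$$ \NN=\bigcap_{s\in\CC_0}\ker CR(s),\qquad
   \NN^d=\bigcap_{s\in\CC_0}\ker\,[R(s)B]^* .$$
We call $\Sigma$ {\em approximately observable in infinite time} if
$C\TT_tz_0$ vanishes identically for no nonzero $z_0\in\Dom(A)$, and
{\em approximately controllable in infinite time} if the same is true
for $(A^*,B^*)$ in place of $(A,C)$. The second half of the result
contains \cite[Theorems 1.3 and 5.2]{CW}.

\begin{theorem}\label{second}
In the setting of Theorem {\rm\ref{first}}, suppose that
\begin{equation}\label{obs}
 X^u(\TT)\cap\NN=\{0\}\qquad\text{or}\qquad X^u(\TT)\cap\NN^d=\{0\}.
\end{equation}
This holds, in particular, if $\Sigma$ is approximately observable or
approximately controllable in infinite time. Then $\TT^\ka$ is weakly
stable. If, in addition, $\{\omega\in\RR\mid i\omega\in\sigma(A)\}$ has
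Lebesgue measure zero (for instance, if it is countable), then
$\TT^\ka$ and $\TT^{\ka*}$ are strongly stable.
\end{theorem}

For bounded $B$ and $C=B^*$, weak stability is due to Benchimol
\cite{Ben}, and strong stability for countable imaginary spectrum to
Batty and Phong \cite{BP}. Like \cite{CW}, we follow Benchimol's plan
of showing that $X^u(\TT^\ka)=\{0\}$. In \cite{CW} the closed-loop
system is built from an external and an internal Cayley transform, and
$X^u(\TT^\ka)$ is studied with the help of the dual feedback system.
Three further results are then quoted: the weak stability of completely
non-unitary semigroups \cite{Fog,NF}, a spectral perturbation theorem
of Curtain and Jacob \cite{CJ}, and the theorem of Arendt--Batty and
Lyubich--Phong \cite{AB,LP}.

Two of these steps have since been shortened. For impedance passive
nodes, Hastir and Paunonen \cite[Theorem 2.5]{HP} obtain the
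closed-loop generator from the Lumer--Phillips theorem and the energy
estimate from Young's inequality. They complete the proof of
well-posedness with feedback and passivity theorems from Staffans
\cite{Sta}. For boundary nodes, Nicaise, Paunonen and Seifert
\cite[Proposition 2.6]{NPS} locate the imaginary spectrum of the
closed-loop generator by writing down its resolvent. Section 3 uses
these ideas, together with the description of feedback by a matrix of
bounded operators, as in \cite[Section 7.4]{Sta}. A single elimination
then gives the closed-loop node and the spectral information, and no
feedback theorem has to be quoted.

The main simplification is in Section 4. The dual feedback system is
replaced by the remark that the adjoint of a contraction is a
contraction. The two quoted stability theorems are replaced by the
one-line inequality \eqref{key}. Letting $t\to\infty$ in it gives weak
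stability. Integrating it gives a majorant with which strong stability
follows by dominated convergence.

The statement proved in this way, Lemma \ref{decay}, is classical. For
a single contraction it is due to Foguel \cite{Fog} and to Sz.-Nagy and
Foias \cite[Section II.6]{NF}, who use unitary dilations. For
semigroups see \cite[Theorems 2.8 and 2.9]{CST}. Thus the passage from
countable sets to null sets could also be obtained by combining
\cite{CW} with that theory. Our direct proof borrows the telescoping of
defects from the construction of dilations in \cite{NF}, and the use of
Plancherel's theorem for Abel means from Tomilov \cite{Tom}.

Apart from elementary semigroup theory, we rely on two results. One is
Plancherel's theorem for Hilbert space-valued functions. The other is
the Lumer--Phillips theorem: a dissipative operator $F$ on a Hilbert
space with $I-F$ onto is densely defined and generates a contraction
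semigroup \cite[Corollary II.3.20]{EN}.

\section{Some facts about system nodes}

In this section we recall the definitions, in the form that we need.
A {\em system node} consists of the generator $A$ of a strongly
continuous semigroup on $X$, operators $B\in\LL(U,X_{-1})$ and
$C\in\LL(X_1,U)$, and a function $\GG:\rho(A)\to\LL(U)$ such that
\begin{equation}\label{transfer}
 \GG(s)-\GG(\beta)=C[R(s)-R(\beta)]B\qquad\forall\,s,\beta\in\rho(A).
\end{equation}
Here $X_1$ is $\Dom(A)$ with the graph norm, and $X_{-1}$ is the
completion of $X$ in the norm $\|R(\beta)x\|$. As usual, $A$ is
extended to $X$ and $R(s)$ to $X_{-1}$.

The {\em graph} $\Gamma$ of the node is the space of all
$(x,u,w,y)\in X\times U\times X\times U$ such that
$$ w=Ax+Bu,\qquad y=C[x-R(s)Bu]+\GG(s)u .$$
The first equation is equivalent to $x-R(s)Bu=R(s)(sx-w)$. So the
second one makes sense, and by \eqref{transfer} it does not depend on
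$s\in\rho(A)$. Thus, for each fixed $s\in\rho(A)$,
\begin{equation}\label{graph}
 (x,u,w,y)\in\Gamma\iff\bbm{x\\y}=M(s)\bbm{sx-w\\u},
 \qquad M(s)=\bbm{R(s)&R(s)B\\CR(s)&\GG(s)} .
\end{equation}
The entries of $M(s)$ are bounded. Every $(f,u)\in X\times U$ occurs
as $(sx-w,u)$ in \eqref{graph}: define $(x,y)=M(s)(f,u)$ and $w=sx-f$.
Hence $\Gamma$ and the single operator $M(s)$ determine each other.

Let $u\in C^2([0,\infty),U)$ and $z_0\in X$ satisfy $Az_0+Bu(0)\in X$.
Then there is a unique {\em classical trajectory}, that is, a pair of
functions $z\in C^1([0,\infty),X)$ and $y\in C([0,\infty),U)$ with
$$ z(0)=z_0,\qquad (z(t),u(t),\dot z(t),y(t))\in\Gamma
   \quad\forall\,t\geq0.$$
Indeed, the equation for $p=z-R(s)Bu$ is
$\dot p=Ap+R(s)B(su-\dot u)$, with $p(0)\in\Dom(A)$ and a $C^1$ forcing
term. The continuity of $y$ follows from \eqref{graph}.

The node is {\em well-posed} if for each $\tau>0$ there is an $m_\tau$
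such that all classical trajectories satisfy
\begin{equation}\label{wp}
 \|z(\tau)\|^2+\int_0^\tau\|y\|^2\dd t\leq
 m_\tau\Bigl(\|z_0\|^2+\int_0^\tau\|u\|^2\dd t\Bigr).
\end{equation}
The pairs $(z_0,u)\in\Dom(A)\times C_c^\infty((0,\infty),U)$ are dense
in $X\times L^2([0,\infty),U)$. So for a well-posed node, $z$ and $y$
are defined by continuity for all data in the latter space. If $m_\tau$
can be chosen independent of $\tau$, then the node is system stable.

Finally, the {\em closed-loop system} for the feedback $u=-\ka y+v$ is
the system node, if there is one, whose graph is
$$ \Gamma^\ka=\{(x,v,w,y)\mid (x,v-\ka y,w,y)\in\Gamma\}.$$

\section{Almost impedance passive systems in closed loop}

We prove the following more detailed form of Theorem \ref{first}. The
entries of the matrix in \eqref{N} are the expressions by which the
closed-loop system is determined in \cite[Section 2]{CW}.

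\begin{theorem}\label{loop}
Suppose that $\Sigma$ satisfies \eqref{passive} and $0<\ka<\ka_0$. Put
$\delta=1-\ka c>0$ and $\Omega=\{s\in\rho(A)\mid\Re s\geq0\}$. Then the
closed-loop system $\Sigma^\ka$ exists, its generator $A^\ka$ generates
a contraction semigroup, and $\Omega\subset\rho(A^\ka)$. For
$s\in\Omega$ the inverse $L(s)=(I+\ka\GG(s))^{-1}\in\LL(U)$ exists, and
the matrix \eqref{graph} of $\Sigma^\ka$ is (omitting the argument $s$)
\begin{equation}\label{N}
 N=\bbm{R-\ka RBLCR&RBL\\ LCR&L\GG}.
\end{equation}
Moreover, $\Sigma^\ka$ is well-posed and system stable. For all
$z_0\in X$ and $v\in L^2([0,\infty),U)$, its state $z$, its output $y$
and their Laplace transforms satisfy
\begin{gather}
 \|z(\tau)\|^2+\frac\delta\ka\int_0^\tau\|v-\ka y\|^2\dd t\leq
 \|z_0\|^2+\frac1{\ka\delta}\int_0^\tau\|v\|^2\dd t
 \qquad\forall\,\tau>0,\label{energy}\\
 \bbm{\hat z(s)\\ \hat y(s)}=N(s)\bbm{z_0\\ \hat v(s)}
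 \qquad\forall\,s\in\CC_0.\label{laplace}
\end{gather}
\end{theorem}

\begin{proof}
(a) Given $(x,u,w,y)\in\Gamma$, apply \eqref{passive} to the trajectory
with initial state $x$ and constant input $u$, divide by $\tau$ and let
$\tau\to0$. This gives
$\Re\langle w,x\rangle\leq\Re\langle u,y\rangle+c\|u\|^2$, or
\begin{equation}\label{point}
 \ka\Re\langle w,x\rangle+\delta\|u\|^2\leq\Re\langle u,v\rangle,
 \qquad\text{where } v=u+\ka y .
\end{equation}
For $s\in\Omega$ and $u\in U$ we may take $x=R(s)Bu$, $w=sx$ and
$y=\GG(s)u$. We obtain
$\Re\langle u,(I+\ka\GG(s))u\rangle\geq\delta\|u\|^2$. So $I+\ka\GG(s)$
and its adjoint are bounded below, and $L(s)$ exists.

Now put $u=v-\ka y$ and $f=sx-w$ in \eqref{graph}. The second row is
equivalent to $y=L(CRf+\GG v)$, and then $u=L(v-\ka CRf)$. Inserting
this in the first row, we find that for each $s\in\Omega$,
\begin{equation}\label{graphk}
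 (x,v,w,y)\in\Gamma^\ka\iff\bbm{x\\y}=N(s)\bbm{sx-w\\v}.
\end{equation}

(b) If $(x,0,w,y)\in\Gamma^\ka$, then
$\Re\langle w,x\rangle\leq-\ka\delta\|y\|^2$ by \eqref{point}. In
particular, $x=0$ forces $y=0$ and $w=Ax-\ka By=0$. Therefore
$A^\ka x=w$ and $C^\ka x=y$ define linear operators on the space of all
such $x$, and $A^\ka$ is dissipative. By \eqref{graphk}, for
$s\in\Omega$ and $f\in X$ the equation $(sI-A^\ka)x=f$ has the unique
solution $x=N_{11}(s)f$, and $C^\ka x=N_{21}(s)f$. Hence
$\Omega\subset\rho(A^\ka)$, and $C^\ka$ is bounded in the graph norm.
Since $1\in\Omega$, the Lumer--Phillips theorem shows that $A^\ka$
generates a contraction semigroup.

Put $B^\ka=(I-A^\ka)N_{12}(1)$, using the extension of $A^\ka$ to $X$.
Put $\GG^\ka(1)=N_{22}(1)$, and define $\GG^\ka$ on $\rho(A^\ka)$ by
\eqref{transfer} for the triple $(A^\ka,B^\ka,C^\ka)$ with $\beta=1$.
This is a system node $\Sigma^\ka$ whose matrix at $s=1$ is $N(1)$.
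Comparing \eqref{graph} with \eqref{graphk}, we see that its graph is
$\Gamma^\ka$, and hence that its matrix is $N(s)$ for every
$s\in\Omega$.

(c) Insert
$2\Re\langle u,v\rangle\leq\delta\|u\|^2+\delta^{-1}\|v\|^2$ in
\eqref{point} and integrate along a classical trajectory of
$\Sigma^\ka$. The result is \eqref{energy}. Since
$\ka\|y\|\leq\|v\|+\|v-\ka y\|$, it follows that $\Sigma^\ka$ satisfies
\eqref{wp} with a constant independent of $\tau$. For a classical
trajectory with $v\in L^2$ we get \eqref{laplace} by integrating
\eqref{graphk} against $e^{-st}$, because
$\int_0^\tau e^{-st}(sz-\dot z)\dd t=z_0-e^{-s\tau}z(\tau)\to z_0$.
Both \eqref{energy} and \eqref{laplace} extend to all data by
continuity.
\end{proof}

\section{Weak and strong stability of the closed-loop semigroup}

In this section we prove Theorem \ref{second}. The first lemma says
that a state which loses no energy under $\TT^\ka$ and $\TT^{\ka*}$ is
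not affected by the feedback.

\begin{lemma}\label{unitary}
Under the assumptions of Theorem {\rm\ref{loop}},
$X^u(\TT^\ka)\subset X^u(\TT)\cap\NN\cap\NN^d$.
\end{lemma}

\begin{proof}
By \eqref{N}, for $s\in\CC_0$ we have
$(sI-A^\ka)^{-1}=R(s)-\ka\,[R(s)B]\,L(s)\,[CR(s)]$. This formula, its
adjoint and the uniqueness of Laplace transforms give
\begin{equation}\label{agree}
 \TT^\ka_t=\TT_t\ \text{ on }\NN,\qquad
 \TT^{\ka*}_t=\TT^*_t\ \text{ on }\NN^d .
\end{equation}
So it is enough to show that each $h\in X^u(\TT^\ka)$ lies in $\NN$ and
in $\NN^d$.

With $z_0=h$ and $v=0$, \eqref{energy} forces $y=0$. By
\eqref{laplace}, $L(s)CR(s)h=0$ on $\CC_0$, so $h\in\NN$.

Next, write the closed-loop state as
$z(\tau)=\TT^\ka_\tau z_0+\Phi_\tau v$. By \eqref{energy}, the row
$[\,\TT^\ka_\tau\ \ \sqrt{\ka\delta}\,\Phi_\tau\,]$ is a contraction.
Hence so is its adjoint:
$$ \|\TT^{\ka*}_\tau h\|^2+\ka\delta\|\Phi_\tau^*h\|^2\leq\|h\|^2 .$$
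Thus $\Phi_\tau^*h=0$ for all $\tau$, which means that $h$ is
orthogonal to every trajectory with $z_0=0$. By \eqref{laplace}, $h$ is
orthogonal to $R(s)BL(s)\hat v(s)$. Here $L(s)\hat v(s)$ can be any
vector of $U$, so $h\in\NN^d$.
\end{proof}

The second lemma concerns semigroups only. Its origin was discussed in
Section 1.

\begin{lemma}\label{decay}
Let $F$ generate a contraction semigroup $S$ on $X$ with
$X^u(S)=\{0\}$. Then $S$ is weakly stable. If also $i\omega\in\rho(F)$
for almost every $\omega\in\RR$, then $S$ and $S^*$ are strongly
stable.
\end{lemma}

\begin{proof}
(a) Put $D_\tau=I-S_\tau S_\tau^*$. A vector orthogonal to the ranges
of $D_\tau$ and $I-S_\tau^*S_\tau$ for all $\tau>0$ lies in $X^u(S)$.
So these ranges span a dense subspace of $X$. Since
$S_\tau(I-S_\tau^*S_\tau)=D_\tau S_\tau$, an orbit starting in the
second range reaches the first one at time $\tau$. Hence, to prove that
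$JS_tx\to0$ for all $x\in X$, where $J$ is a bounded operator or
functional, it suffices to consider $x=D_\tau w$ with $\|w\|\leq1$.

Fix such an $x$ and let $h\in X$. From $0\leq D_\tau\leq I$ we get
$D_\tau^2\leq D_\tau$, and so
\begin{equation}\label{key}
 |\langle S_tx,h\rangle|^2\leq\|D_\tau S_t^*h\|^2
 \leq\|S_t^*h\|^2-\|S_{t+\tau}^*h\|^2 .
\end{equation}
The function $t\mapsto\|S_t^*h\|^2$ is nonincreasing, so it has a limit
and the right-hand side tends to zero. Taking
$J=\langle\,\cdot\,,h\rangle$, we have proved weak stability.

(b) The right-hand side of \eqref{key} telescopes: its integral over
$[0,\infty)$ is at most $\int_0^\tau\|S_t^*h\|^2\dd t\leq\tau\|h\|^2$.
Let $Q(s)=(sI-F)^{-1}$, the Laplace transform of $S$. The
Cauchy--Schwarz inequality gives
$|\langle Q(s)x,h\rangle|^2\leq\tau\|h\|^2/(2\Re s)$ for all $h$, that
is,
$$ \|Q(s)x\|^2\leq\frac{\tau}{2\Re s}\qquad\forall\,s\in\CC_0 .$$
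Put $x_1=Q(1)x$. Since $(1-s)Q(s)x_1=Q(s)x-Q(1)x$, we obtain
$$ \e\|Q(\e+i\omega)x_1\|^2\leq\frac{2\tau}{\frac14+\omega^2}
   \qquad\forall\,\e\in(0,\tfrac12],\ \omega\in\RR .$$
As $\e\to0$, the left-hand side tends to zero whenever
$i\omega\in\rho(F)$, hence almost everywhere. By the monotonicity of
$\|S_tx_1\|$, Plancherel's theorem and dominated convergence,
$$ \lim_{t\to\infty}\|S_tx_1\|^2
   \leq2\e\int_0^\infty e^{-2\e t}\|S_tx_1\|^2\dd t
   =\frac1\pi\int_\RR\e\|Q(\e+i\omega)x_1\|^2\dd\omega
   \ \xrightarrow[\e\to0]{}\ 0 .$$
By the reduction in (a) with $J=Q(1)$, we have $S_tQ(1)x\to0$ for all
$x\in X$. The range of $Q(1)$ is dense, so $S$ is strongly stable. The
assumptions also hold for $S^*$, because $X^u(S^*)=X^u(S)$ and
$\sigma(F^*)$ is the complex conjugate of $\sigma(F)$.
\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{second}}]
By Lemma \ref{unitary}, either condition in \eqref{obs} gives
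$X^u(\TT^\ka)=\{0\}$. By Theorem \ref{loop},
$\rho(A)\cap i\RR\subset\rho(A^\ka)$. Both stability statements now
follow from Lemma \ref{decay}.

It remains to derive \eqref{obs} from approximate observability or
controllability. Let $h\in\NN$ and $z_0=R(1)h$. The Laplace transform
of $C\TT_tz_0$ is $CR(s)R(1)h$, which vanishes by the resolvent
identity. Approximate observability therefore gives $z_0=0$, and so
$\NN=\{0\}$. Since $[R(s)B]^*=B^*(\bar sI-A^*)^{-1}$, the same argument
for $(A^*,B^*)$ shows that approximate controllability gives
$\NN^d=\{0\}$.
\end{proof}

\begin{remark}
By \eqref{agree}, strong stability of $\TT^\ka$ implies the first
condition in \eqref{obs}, and strong stability of $\TT^{\ka*}$ implies
the second. So in the setting of Theorem \ref{first}, if
$\sigma(A)\cap i\RR$ has measure zero, then these four properties are
equivalent.
\end{remark}

\section{A colocated system with uncountable imaginary spectrum}

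In this section we show that Theorem \ref{second} covers systems which
the countability assumption excludes. Let $\mu$ be the Cantor measure
on the middle-thirds set $K\subset[0,1]$. Take $X=L^2(\mu)$, $U=\CC$
and
$$ (Ax)(\omega)=i\omega x(\omega),\qquad (Bu)(\omega)=u,\qquad C=B^*,
   \qquad\GG(s)=B^*R(s)B .$$
Since $A^*=-A$, \eqref{passive} holds with $c=0$. Suppose that
$C\TT_tx=\int e^{i\omega t}x(\omega)\dd\mu(\omega)$ vanishes for all
$t\geq0$. Differentiating at $t=0$ shows that $x$ is orthogonal to all
polynomials, so $x=0$. The system is thus approximately observable in
infinite time, and $\sigma(A)=iK$ has measure zero. By Theorem
\ref{second}, for every $\ka>0$ the operator $A^\ka=A-\ka BB^*$ and its
adjoint generate strongly stable semigroups.

Since $K$ has no isolated points, $iK$ is the essential spectrum of
$A$, which a rank one perturbation does not change. So
$\sigma(A^\ka)\cap i\RR$ is uncountable, and the theorem of
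\cite{AB,LP} does not apply to this closed-loop system.

\end{document}
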